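# Uniformly Improved Selection by Prediction with Conformal p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal selection (`cfBH`) shortlists units whose unobserved outcomes exceed given thresholds, and it controls the false discovery rate (FDR) in finite samples. We ask whether one can keep every unit on its shortlist, keep its guarantee, and still discover substantially more. With $n$ calibration points, $m$ test points and level $q$, the answer depends on whether $q(n+1)/m$ is an integer. If it is not, we construct a procedure that contains the `cfBH` selection on every dataset and controls the FDR at level $q$ under the same assumptions. For every distribution and arbitrary fixed thresholds, it asymptotically matches the best enlargement available to an oracle that knows the distribution. Its power can tend to one in problems where `cfBH` with any score has power at most about $q$. If $q(n+1)/m$ is an integer, no valid enlargement exists in general. We also show that the error margin our procedure needs has the optimal dependence on the sample size.

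## 1 Introduction

Predictions are often used to decide which candidates deserve a costly follow-up. Jin and Candès (2023a) gave this screening step a finite sample guarantee. We observe calibration data $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$ for $i\le n$. For each test unit $j\in[m]=\{1,\dots,m\}$ we observe covariates and a threshold, $\tilde Z_{n+j}=(X_{n+j},c_j)$, but not the outcome $Y_{n+j}$. Unit $j$ is *null* if $Y_{n+j}\le c_j$.

Write $\mathrm{FP}(\mathcal R)$ and $\mathrm{TP}(\mathcal R)$ for the numbers of null and non-null units in a set $\mathcal R\subseteq[m]$. The aim is to make $\mathrm{TP}(\mathcal R)$ large subject to
$$
\mathrm{FDR}(\mathcal R)=\mathbb E[\mathrm{FDP}(\mathcal R)]\le q,\qquad \mathrm{FDP}(\mathcal R)=\frac{\mathrm{FP}(\mathcal R)}{1\vee|\mathcal R|}.\tag{1}
$$
Their procedure `cfBH` ranks units by a score $V$, and their main theorem establishes (1) under the following conditions.

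**Assumption 1.** The score $V:\mathcal X\times\mathbb R\to\mathbb R$ is fixed and nondecreasing in its second argument. The pairs $Z_i=(X_i,Y_i)$, $i\le n+m$, are i.i.d. For each $j$, the variables $Z_1,\dots,Z_n$, $Z_{n+j}$ and $\tilde Z_{n+\ell}$ ($\ell\ne j$) are mutually independent.

The theorem does not prevent the shortlist from being much too short. We have two situations in mind.

**Drug discovery.** The model behind $V$ may overlook a family of compounds that the calibration data show to be active. A scientist would like to add this family without giving up any of the original leads.

**Candidate screening.** Applicants may be assessed for positions with different bars $c_j$. As we show next, `cfBH` can then fail even with the best score.

### 1.1 Why an equal error budget is insufficient

The guarantee of `cfBH` is proved one unit at a time, through
$$
\mathbb E\left[\frac{\mathbb 1\{j\in\mathcal R,\ Y_{n+j}\le c_j\}}{1\vee|\mathcal R|}\right]\le\frac qm\quad\text{for every }j.\tag{2}
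$$
So are those of its weighted and optimized extensions (Jin and Candès, 2023b; Bai and Jin, 2024).

**Example 1.** There are no covariates, and $Y\sim\mathrm{Unif}[0,1]$. Fix a small $\gamma>0$. Let $c_j=q/2$ for $\lfloor\gamma m\rfloor$ units and $c_j=1$ for the rest. Selecting the first group finds every non-null unit and has FDR $q/2$. Now take any procedure obeying (2). Its output is independent of the test outcomes, so
$$
\mathbb P(\mathcal R\neq\varnothing)=\sum_{j}\mathbb E\left[\frac{\mathbb 1\{j\in\mathcal R\}}{1\vee|\mathcal R|}\right]\le\sum_j\frac{q}{m\,\mathbb P(Y\le c_j)}\le q+2\gamma .
$$
Its power, the expected fraction of non-null units selected, is thus at most $q+2\gamma$.

### 1.2 Conformal p-values and a preview of the results

Let $V_i=V(X_i,Y_i)$ and $S_j=V(X_{n+j},c_j)$. The conformal p-values are
$$
p_j=\frac{1+\#\{i\le n:V_i\le S_j\}}{n+1}.\tag{3}
$$
The randomized version is treated in Section 2.3. The `cfBH` selection is the output of the Benjamini–Hochberg (1995) procedure (BH),
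$$
\mathcal R_0=\mathcal R_0(q)=\{j:p_j\le qk^*/m\},\qquad k^*=\max\{k:\#\{j:p_j\le qk/m\}\ge k\}.
$$
Throughout, $q\in(0,1)$, $n,m\ge2$, $N=\min(n,m)$ and $a=q(n+1)/m$.

When $a$ is not an integer, our procedure `cfBH+` always returns a superset of $\mathcal R_0$, controls the FDR under Assumption 1, and satisfies a finite sample oracle inequality (Theorem 1). For fixed thresholds it asymptotically matches oracle supersets of $\mathcal R_0$, with no condition on the distribution or on the quality of $V$ (Theorem 4). In Example 1 its power tends to one. Theorem 5 shows that the condition on $a$ cannot be removed, and that the $\sqrt{\log N/N}$ margin in the oracle inequality is necessary.

### 1.3 Related work

The closest methods for raising the power of `cfBH` with finite sample validity are OptCS (Bai and Jin, 2024) and ACS (Gui et al., 2025), which let the data influence the score. Neither guarantees that the selections of a given `cfBH` run are retained. Both are developed for thresholds that are observed in the calibration data and exchangeable across all units, which excludes unequal fixed thresholds. Qin et al. (2025) study asymptotic power from a Neyman–Pearson viewpoint, and oracle rules of this kind go back to Sun and Cai (2007). Averaging error probabilities over unequal hypotheses is related to compound p-values, for which plain BH is not valid at its nominal level (Barber and Samworth, 2025).

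Uniform improvements are known for BH with ordinary p-values (Solari and Goeman, 2017), knockoffs (Luo et al., 2022), e-BH (Lee and Ren, 2024) and conformal risk control (Bai and Ramdas, 2026). To our knowledge, no earlier procedure both contains `cfBH` and attains oracle power.

Several of our tools are borrowed. The leave-one-out argument is that of Jin and Candès (2023a). That conformal BH attains its FDR bound when $a$ is an integer is known in outlier detection (Mary and Roquain, 2022; Marandon et al., 2024). Certifying many rules at once is in the spirit of Angelopoulos et al. (2021) and Song et al. (2026). Our randomized switch adapts propose-test-release (Dwork and Lei, 2009) and the use of stability for inference after selection (Zrnic and Jordan, 2023).

## 2 Methodology

### 2.1 Enlarging the selection set

We fix $K$ *rules* for adding units. Rule $k$ consists of measurable sets $A_{k,j}\subseteq\mathcal X\times\mathbb R$, $j\in[m]$, which may be empty. Section 2.4 gives a default choice. Combining rule $k$ with a score cutoff $t\in\mathbb R$ gives the candidate selection
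$$
\mathcal R_{k,t}=\{j:\tilde Z_{n+j}\in A_{k,j}(t)\},\qquad A_{k,j}(t)=A_{k,j}\cup\{(x,c):V(x,c)<t\}.
$$
We bound its errors in one of two ways.

- *Known thresholds.* If $c_j=\tau_j(X_{n+j})$ for a known function $\tau_j$, such as a constant, set $e_{k,j,t}(x,y)=\mathbb 1\{(x,\tau_j(x))\in A_{k,j}(t),\ y\le\tau_j(x)\}$.
- *General thresholds.* Otherwise, require that $(x,c)\in A_{k,j}$ and $y\le c$ imply $(x,y)\in A_{k,j}$, and set $e_{k,j,t}(x,y)=\mathbb 1\{(x,y)\in A_{k,j}(t)\}$.

In both cases $e_{k,j,t}$ is nondecreasing in $t$, and
$$
\mathrm{FP}(\mathcal R_{k,t})\le\sum_{j=1}^m e_{k,j,t}(Z_{n+j}),\tag{4}
$$
with equality for known thresholds. For $k\in[K]$ and $t,u\in\mathbb R$, define
$$
\hat G_k(t)=\frac{|\mathcal R_{k,t}|}m,\qquad \hat F_k(t)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m e_{k,j,t}(Z_i),
$$
$$
\hat G_0(u)=\frac{\#\{j:S_j\le u\}}m,\qquad \hat F_0(u)=\frac{\#\{i\le n:V_i\le u\}}n .
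$$
The same symbols without hats denote their expectations.

Let $\|a\|$ be the distance from $a$ to the nearest integer. When it is positive, put
$$
s=\frac{\|a\|}{m(4n+4)^{10}},\qquad L=\log\frac{16KN^2}{s},\qquad \eta=\sqrt{L/N}.\tag{5}
$$
For a fixed rational $q$, a positive $\|a\|$ is at least a constant times $1/m$. Hence $\eta=O\big(\sqrt{\log(Knm)/N}\big)$.

Each pair $(k,t)$ is judged by two margins,
$$
M_k(t)=q\hat G_k(t)-\hat F_k(t)-6\eta,\qquad D(t)=\inf_{u\ge t}\Big\{\tfrac n{n+1}\hat F_0(u)-q\hat G_0(u)\Big\}.
$$
A positive $M_k(t)$ is evidence that $\mathcal R_{k,t}$ has FDP below $q$. A positive $D(t)$ ensures that $\mathcal R_{k,t}$ contains $\mathcal R_0$. Let
$$
\Delta=\max_{k,t}\min\{M_k(t),D(t)\},\qquad \varphi(d)=\mathbb 1\{d>0\}\exp\Big\{-L\Big(1-\frac d{4\eta}\Big)_+\Big\}.
$$
The maximum exists because the margins are step functions of $t$ with finitely many steps.

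**Algorithm 1 (`cfBH+`).**

1. Compute $\mathcal R_0$ and $\Delta$, and draw an independent $U\sim\mathrm{Unif}[0,1)$.
2. If $U\ge\varphi(\Delta)$, return $\mathcal R=\mathcal R_0$.
3. Otherwise, among the pairs with $M_k(t)>0$ and $D(t)>0$, choose one that maximizes $\hat G_k(t)-\hat F_k(t)$. Return $\mathcal R=\mathcal R_{k,t}$.

### 2.2 Finite sample FDR control and power

Call a pair $(k,t)$ *$\epsilon$-feasible* if
$$
F_k(t)\le qG_k(t)-\epsilon\qquad\text{and}\qquad F_0(u)\ge qG_0(u)+\epsilon\ \text{ for all }u\ge t.
$$
These conditions say, at the population level and with margin $\epsilon$, that the pair meets the error target and covers the `cfBH` selection.

**Theorem 1.** *Suppose Assumption 1 holds and $q(n+1)/m$ is not an integer. For any rules as above, the output of Algorithm 1 has the following properties.*

*(i) $\mathcal R\supseteq\mathcal R_0$ for every dataset and every value of $U$.*

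*(ii) $\mathrm{FDR}(\mathcal R)\le q$.*

*(iii) With probability at least $1-s/N$,*
$$
\mathrm{TP}(\mathcal R)/m\ \ge\ G_k(t)-F_k(t)-8\eta\quad\text{for every }14\eta\text{-feasible pair }(k,t).
$$

For known thresholds, $G_k(t)-F_k(t)$ equals $\mathbb E[\mathrm{TP}(\mathcal R_{k,t})]/m$. So `cfBH+` competes with the best feasible enlargement, and it holds out no data to find it.

The difficulty in (ii) is that `cfBH` may already spend almost the whole level $q$, and the decision to switch is correlated with its errors. The next lemma gives the two facts we need. Let
$$
T_j=\frac{\mathbb 1\{j\in\mathcal R_0,\,Y_{n+j}\le c_j\}}{1\vee|\mathcal R_0|},
$$
and let $\mathcal G_j$ be generated by the multiset $\{Z_1,\dots,Z_n,Z_{n+j}\}$ together with $(\tilde Z_{n+\ell})_{\ell\ne j}$.

**Lemma 2.** *Under Assumption 1, (i) $\mathbb E[T_j\mid\mathcal G_j]\le q/m$ for every $j$, and (ii) $\mathrm{FDR}(\mathcal R_0)\le q-s$.*

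Part (i) is essentially due to Jin and Candès. Part (ii) says that when $a$ is not an integer, a small part of the level is unused under *every* law. The source of this slack is that two consecutive BH critical values cannot both lie on the grid of conformal p-values.

This slack pays for switching with a tiny probability. Each switch replaces an error allowance of $q$ by an FDP below $q-2\eta$, and the saving pays for switching slightly more often on neighboring datasets. The switching probability $\varphi$ can therefore grow geometrically until it reaches one, so the price of inclusion is only logarithmic in $1/s$. The proofs are in Appendices A.1 and A.2.

### 2.3 Extension to randomized p-values

Jin and Candès also use randomized p-values. When $V(X,Y)$ has a continuous law, these equal $p_j-(1-U_j)/(n+1)$ with independent $U_j\sim\mathrm{Unif}[0,1]$. Let $\mathcal R_0^{\rm rand}(q)$ be the resulting BH selection, which contains $\mathcal R_0(q)$. We can retain it with any prescribed probability, whether or not $a$ is an integer.

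**Corollary 3.** *Suppose Assumption 1 holds and $V(X,Y)$ has a continuous law. Given $\beta\in(0,1)$, run Algorithm 1 with $s=q\beta/\{m^2(n+1)\}$ and with $\mathcal R_0^{\rm rand}(q-s)$ in place of $\mathcal R_0$. Then parts (ii) and (iii) of Theorem 1 hold. Moreover, given the data, $\mathcal R\supseteq\mathcal R_0^{\rm rand}(q)$ with probability at least $1-\beta$.*

### 2.4 Asymptotic analysis and choice of rules

We now let $n,m\to\infty$ with $\log(m/s)=o(N)$. This holds if $q$ is a fixed rational number, $a$ is never an integer, and $\log(nm)=o(N)$.

First consider Example 1 with $V(x,y)=y$, the empty rule and $t=q$. Then $G_1(t)\to\gamma$ and $F_1(t)\to\gamma q/2$. Also $F_0(u)-qG_0(u)\ge\min\{q(1-\gamma),1-q\}$ for $u\ge t$. The pair is eventually $14\eta$-feasible, so Theorem 1(iii) shows that the power of `cfBH+` tends to one.

In general, let the thresholds be arbitrary constants, which may change with $m$. Number the units so that $c_1\le\dots\le c_m$. This setting includes i.i.d. triples $(X_i,Y_i,c_i)$ whose thresholds are also observed in the calibration data: append $c$ to $X$, replace $Y$ by $Y-c$, and use threshold zero.

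Assume the $\sigma$-field of $\mathcal X$ is countably generated, as it is for $\mathbb R^d$. Fix a refining sequence of partitions that generates it, where the $J$-th partition has cells $C_1,\dots,C_J$, some possibly empty. Take $J=\lceil\sqrt{N/\log m}\rceil$. The *default rules* are indexed by $k=(b_1,\dots,b_J)\in\{0,\dots,m\}^J$, with
$$
A_{k,j}=\Big(\bigcup_{i:\,j\le b_i}C_i\Big)\times\mathbb R .
$$
In each cell, such a rule adds the units with the lowest thresholds.

Although $K=(m+1)^J$, Algorithm 1 runs in polynomial time. There are $O(nm)$ relevant cutoffs. For each of them, the integer $m\hat G_k(t)$ and the estimate $\hat F_k(t)$ are sums over cells. Dynamic programming then finds the smallest $\hat F_k(t)$ for every selection size.

**Theorem 4.** *Fix any law of $(X,Y)$ and any $0<\delta<\min(q,1-q)$. Suppose Assumption 1 holds, and run `cfBH+` with the default rules in the regime above. Let $\mathcal R^*$ be any selection computed from the observed data and independent randomness, possibly with knowledge of the law. Then for every $\gamma\in(0,1)$,*
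$$
\mathbb P\Big(\mathcal R^*\supseteq\mathcal R_0(q+\delta),\ \ \mathrm{FDP}(\mathcal R^*)\le q-\delta,\ \ \mathrm{TP}(\mathcal R^*)\ge\mathrm{TP}(\mathcal R)+\gamma m\Big)\to0 .
$$

Up to an arbitrarily small change of level, no enlargement of `cfBH` that keeps the FDP below $q$ is more powerful to first order. If $V$ is constant, then $\mathcal R_0(q+\delta)$ is empty and the comparison is with all oracle selections. The proof is in Appendix A.4.

## 3 Limits of uniform improvement

Both restrictions in Theorem 1 are needed already in the simplest setting. Let $X\sim\mathrm{Unif}[0,1]$, $Y\in\{0,1\}$ and $c_j=0$. Use the score $V(x,y)=x+2\cdot\mathbb 1\{y>0\}$, which has the clipped form recommended by Jin and Candès. A *valid enlargement* is a possibly randomized procedure with $\mathcal R\supseteq\mathcal R_0$ and $\mathrm{FDR}(\mathcal R)\le q$ for every law of $Y$ given $X$.

**Theorem 5.** *(i) If $q(n+1)/m$ is an integer, every valid enlargement equals $\mathcal R_0$ almost surely under every such law.*

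*(ii) Fix $q$ and let $n=m=N\to\infty$. There are constants $c,c'>0$, a single rule, cutoffs $t_N$ and laws $P_N$ with the following properties. Under $P_N$, the pair $(1,t_N)$ is $c\sqrt{\log N/N}$-feasible for all large $N$. Yet for every sequence of valid enlargements,*
$$
P_N\big(\mathrm{TP}(\mathcal R)/m\le G_1(t_N)-F_1(t_N)-c'\big)\to1 .
$$

For $K=1$ and $n=m$, Theorem 1(iii) asks for a margin of order $\sqrt{\log N/N}$. By part (ii), no procedure containing `cfBH` can work with a margin of smaller order. The proof is in Appendix A.5.

## 4 Discussion

Unless $q(n+1)/m$ is an integer, the guarantee of `cfBH` extends to a procedure that keeps all its selections and recovers, to first order, the power available on top of them. In the integer case, Corollary 3 gives the same power if we tolerate an arbitrarily small chance of losing a selection.

The results are theoretical and the constants are not optimized. A switch requires $6\eta<q$, so at $q=0.1$ Algorithm 1 coincides with `cfBH` until $N$ is of the order of a million. Theorem 4 assumes known thresholds, and it compares with selections whose realized FDP is below the target. Our concentration step uses independence, and we have not treated data that are only exchangeable. Sharper constants and an extension to covariate shift are natural next steps.

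## A Technical proofs

### A.1 Proof of Lemma 2

For $r\in\mathbb R^m$, let $\kappa(r)=\max\{k\in\{0,\dots,m\}:\#\{\ell:r_\ell\le ak\}\ge k\}$. With $r_j=(n+1)p_j$, we have $\mathcal R_0=\{j:r_j\le a\kappa(r)\}$ and $|\mathcal R_0|=\kappa(r)$. Lowering coordinates of $r$ cannot decrease $\kappa$. Lowering only selected coordinates leaves it unchanged.

**Part (i).** Let $\rho_j(u)$ be the number of scores among $V_1,\dots,V_n,V_{n+j}$ that are at most $u$. Define
$$
r^{(j)}_j=0,\qquad r^{(j)}_\ell=1\vee\rho_j(S_\ell)\ \ (\ell\ne j),\qquad \kappa_j=\kappa(r^{(j)}).
$$
Then $\kappa_j$ is $\mathcal G_j$-measurable. Since $r^{(j)}\le r$ and $r_j^{(j)}=0$, we have $\kappa_j\ge1\vee|\mathcal R_0|$.

Suppose $j$ is null and selected, so that $V_{n+j}\le S_j$. Any unselected $\ell$ has $S_\ell>S_j\ge V_{n+j}$, and hence $r_\ell^{(j)}=r_\ell$. Therefore $\kappa_j=|\mathcal R_0|$, and $\rho_j(V_{n+j})\le r_j\le a\kappa_j$. This proves
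$$
T_j\le\mathbb 1\{\rho_j(V_{n+j})\le a\kappa_j\}/\kappa_j.
$$
Given $\mathcal G_j$, the score $V_{n+j}$ is a uniform draw from the $n+1$ scores. At most $\lfloor x\rfloor$ of these scores have $\rho_j\le x$. Writing $\langle x\rangle=x-\lfloor x\rfloor$, we obtain
$$
\mathbb E[T_j\mid\mathcal G_j]\le\frac{\lfloor a\kappa_j\rfloor}{(n+1)\kappa_j}=\frac qm-\frac{\langle a\kappa_j\rangle}{(n+1)\kappa_j}.\tag{6}
$$

**Part (ii).** Put $\epsilon=\mathbb P(|\mathcal R_0|<m)$ and $\omega=1/\{12(n+1)^2\}$.

*Case 1: $\epsilon\ge\omega^2/4$.* Let $\kappa_j^0$ be the value of $\kappa$ after setting $r_j$ to zero and keeping the other coordinates of $r$. Suppose $k=|\mathcal R_0|<m$. Every selected $j$ has $\kappa^0_j=k$.

Let $\ell$ be an unselected unit with the smallest $r_\ell$. We claim that $\kappa_\ell^0=k+1$. Clearly $\kappa^0_\ell\ge k+1$. For $k'>k+1$, count the coordinates at most $ak'$ after $r_\ell$ is set to zero. If $r_\ell\le ak'$, the count is unchanged, so it is below $k'$. If $r_\ell>ak'$, the count is $k+1<k'$. This proves the claim.

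Since $\langle a(k+1)\rangle-\langle ak\rangle\equiv a\pmod 1$, it follows that
$$
\sum_j\langle a\kappa_j^0\rangle\ge\langle ak\rangle+\langle a(k+1)\rangle\ge\|a\|\quad\text{on }\{|\mathcal R_0|<m\}.
$$
This includes $k=0$, where $\langle ak\rangle=0$.

Let $V_{\min}=\min_{i\le n}V_i$. If $V_{n+j}\le V_{\min}$, then $r_\ell^{(j)}=r_\ell$ for all $\ell\neq j$, so $\kappa_j=\kappa_j^0$. By Assumption 1, $V_{n+j}$ is independent of $(\kappa_j^0,V_{\min})$. Hence
$$
\sum_j\mathbb E\langle a\kappa_j\rangle\ge\sum_j\mathbb E\big[\langle a\kappa_j^0\rangle F_0(V_{\min})\big]\ge\|a\|\,\mathbb E\big[F_0(V_{\min})\mathbb 1\{|\mathcal R_0|<m\}\big].
$$
Because $\mathbb P(F_0(V_{\min})\le x)\le nx$, the last expectation is at least $\int_0^1(\epsilon-nx)_+\,dx=\epsilon^2/(2n)$. Summing (6) over $j$ and using $\kappa_j\le m$ gives
$$
q-\mathrm{FDR}(\mathcal R_0)\ge\frac{\|a\|\epsilon^2}{2n(n+1)m}\ge\frac{\|a\|}{2\cdot576^2\,m(n+1)^{10}}\ge s .
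$$

*Case 2: $\epsilon<\omega^2/4$.* Selecting all units requires $r_j\le b:=\lfloor q(n+1)\rfloor$ for every $j$. This happens with positive probability, so $1\le b\le n$.

Let $W\sim\mathrm{Beta}(b,n+1-b)$. Then $\mathbb EW\le q$ and
$$
\operatorname{Var}W=\frac{b(n+1-b)}{(n+1)^2(n+2)}\ge4\omega.
$$
As $|W-\mathbb EW|\le1$, we get $\mathbb E(\mathbb EW-W)_+=\tfrac12\mathbb E|W-\mathbb EW|\ge2\omega$. Thus $\mathbb P(W\le q-\omega)\ge\omega$.

Assumption 1, applied at an index other than $j$, makes $S_j$ independent of the calibration data. Given $S_j$, the count $r_j-1$ is $\mathrm{Bin}(n,F_0(S_j))$. Since $\mathbb P(\mathrm{Bin}(n,x)\ge b)=\mathbb P(W\le x)$,
$$
\epsilon\ge\mathbb P(r_j>b)\ge\omega\,\mathbb P(F_0(S_j)\ge q-\omega).
$$
If $j$ is null, then $F_0(V_{n+j})\le F_0(S_j)$. Therefore
$$
\mathbb P(j\text{ null})\le\mathbb P(F_0(V_{n+j})<q-\omega)+\epsilon/\omega\le q-\omega+\epsilon/\omega.
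$$
Finally, $\mathrm{FDR}(\mathcal R_0)\le\epsilon+m^{-1}\sum_j\mathbb P(j\text{ null})\le q-\omega/2\le q-s$. ∎

### A.2 Proof of Theorem 1

We use the inequality of Hoeffding (1963): an average of $M$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ in a given direction with probability at most $e^{-2Mx^2}$.

**Lemma 6.** *Let $M\ge N$, and let $\xi_1,\dots,\xi_M:\mathbb R\to[0,1]$ be random nondecreasing functions, the first $M-1$ of which are independent. With probability at least $1-3Ne^{-L}$, their average is uniformly within $2\eta$ of its mean.*

*Proof.* Let $H$ be the mean of the average of the first $M-1$ functions. Split $\mathbb R$ into at most $N+1$ intervals on which $\lfloor NH\rfloor$ is constant. On each interval, the supremum of the average is the average of the suprema, by monotonicity. Its mean is within $1/N$ of $H$ throughout the interval. The same holds for the infimum.

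Hence the average of the first $M-1$ functions is uniformly within $\eta+1/N$ of $H$, except with probability $2(N+1)e^{-2(M-1)\eta^2}\le3Ne^{-L}$. The last function adds at most $1/N$ to the deviation. Finally, $2/N\le\eta$ because $L>4$. ∎

Let $\tilde F_k(t)=m^{-1}\sum_je_{k,j,t}(Z_{n+j})$, whose mean is $F_k(t)$. Let $\mathcal E$ be the event that $\hat F_0$, $\hat G_0$ and all the $\hat F_k,\tilde F_k,\hat G_k$ are uniformly within $2\eta$ of their means. Under Assumption 1, Lemma 6 applies to each of these $3K+2\le5K$ processes. By (5),
$$
\mathbb P(\mathcal E^c)+e^{-L}\le16KNe^{-L}=s/N\le\eta s.\tag{7}
$$

**Part (i).** Suppose $\mathcal R_0\ne\varnothing$, and let $u=S_j$ be the largest score in $\mathcal R_0$. Then
$$
\tfrac n{n+1}\hat F_0(u)\le p_j\le q|\mathcal R_0|/m\le q\hat G_0(u).
$$
So $D(t)>0$ forces $u<t$, and then $\mathcal R_0\subseteq\mathcal R_{k,t}$.

**Part (ii).** Let $\psi=\mathbb E\varphi(\Delta)$ be the probability of switching. If $\psi\le s$, Lemma 2(ii) gives $\mathrm{FDR}(\mathcal R)\le q-s+\psi\le q$. Assume from now on that $\psi>s$. Then some $M_k(t)$ can be positive, so $q>6\eta$.

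*Errors after a switch.* On $\mathcal E$, by (4), every pair with $M_k(t)>0$ satisfies
$$
\mathrm{FP}(\mathcal R_{k,t})/m\le\tilde F_k(t)\le\hat F_k(t)+4\eta\le q\hat G_k(t)-2\eta\le(q-2\eta)\hat G_k(t).
$$
So Step 3 contributes at most $(q-2\eta)\psi+\mathbb P(\mathcal E^c)$ to the FDR.

*Errors without a switch.* The statistic $\Delta$ is symmetric in the calibration points. Replacing one calibration point, or one test record $\tilde Z_{n+j}$, changes every $M_k(t)$ and $D(t)$ by at most $1/N$. The same is then true of $\Delta$.

Fix a point $\tilde z\in\mathcal X\times\mathbb R$. For each of the $n+1$ ways of deleting one element from $\{Z_1,\dots,Z_n,Z_{n+j}\}$, compute $\Delta$ with the remaining points as calibration data and with $\tilde z$ in place of $\tilde Z_{n+j}$. Let $\Delta_j$ be the smallest of these values. Then $\Delta_j$ is $\mathcal G_j$-measurable, and $|\Delta-\Delta_j|\le2/N$.

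Since $\varphi$ is nondecreasing, Lemma 2(i) gives
$$
\begin{aligned}
\mathbb E[\{1-\varphi(\Delta)\}T_j]&\le\mathbb E[\{1-\varphi(\Delta_j-2/N)\}T_j]\\
&\le\frac qm\,\mathbb E[1-\varphi(\Delta_j-2/N)]\le\frac qm\,\mathbb E[1-\varphi(\Delta-4/N)].
\end{aligned}
$$
Moreover, for every $d$,
$$
\varphi(d-4/N)\ge e^{-\eta}\varphi(d)-e^{-L}.
$$
For $d>4/N$, this holds because $\log\varphi$ has slope at most $L/(4\eta)=N\eta/4$ on $(0,\infty)$. For $d\le4/N$, it holds because $\varphi(d)\le e^{\eta-L}$. Summing over $j$, Step 2 contributes at most $q(1-e^{-\eta}\psi)+e^{-L}$ to the FDR.

We add the two contributions and use $qe^{-\eta}\ge q-\eta$ together with (7):
$$
\mathrm{FDR}(\mathcal R)\le q-(q-\eta)\psi+(q-2\eta)\psi+\eta s=q-\eta(\psi-s)\le q .
$$

**Part (iii).** Work on $\mathcal E$, and let $(k,t)$ be $14\eta$-feasible. Then
$$
M_k(t)\ge14\eta-4\eta-6\eta=4\eta,\qquad D(t)\ge14\eta-4\eta-1/N\ge4\eta.
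$$
Thus $\varphi(\Delta)=1$, and Step 3 is executed with $(k,t)$ among the eligible pairs. If it chooses $(k',t')$, then by (4),
$$
\frac{\mathrm{TP}(\mathcal R)}m\ge\hat G_{k'}(t')-\hat F_{k'}(t')-4\eta\ge\hat G_k(t)-\hat F_k(t)-4\eta\ge G_k(t)-F_k(t)-8\eta.
$$
By (7), $\mathbb P(\mathcal E)\ge 1-s/N$. ∎

### A.3 Proof of Corollary 3

The randomized p-values are still at least $n\hat F_0(S_j)/(n+1)$. So Appendix A.2 applies once we show that $\mathbb E[T_j\mid\mathcal G_j]\le\alpha:=(q-s)/m$ for the new base procedure. This one bound gives both parts of Lemma 2.

Condition on $\mathcal G_j$ and $(U_\ell)_{\ell\ne j}$. Then $p^*=\{\rho_j(V_{n+j})-1+U_j\}/(n+1)$ is uniform, and $V_{n+j}$ is a nondecreasing function of $p^*$. For $\ell\neq j$, the p-value of unit $\ell$ is
$$
\frac{\rho_j(S_\ell)-\mathbb 1\{V_{n+j}\le S_\ell\}+U_\ell}{n+1},
$$
which is nondecreasing in $p^*$. Hence the number of BH selections after setting the $j$-th p-value to zero is a nonincreasing function $g(p^*)\ge1$.

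If $j$ is null, its p-value is at least $p^*$. So $T_j\le\mathbb 1\{p^*\le\alpha g(p^*)\}/g(p^*)$. As in Blanchard and Roquain (2008), let $u^*=\sup\{u\in[0,1]:u\le\alpha g(u)\}$. The indicator vanishes above $u^*$, and $g\ge u^*/\alpha$ below it. The expectation is therefore at most $\alpha$.

The selections at levels $q$ and $q-s$ agree unless some p-value falls in one of the $m$ intervals $((q-s)k/m,\,qk/m]$. Each interval has length at most $s$. Given the data, each p-value has density at most $n+1$. So the two selections differ with conditional probability at most $m^2(n+1)s\le\beta$. ∎

### A.4 Proof of Theorem 4

We have $\log K=J\log(m+1)=o(N)$, so $\eta\to0$. Also $J\to\infty$. Let $E$ be the event in the theorem, and put $\xi=\delta\gamma/6$. We show that on $E$, with high probability, some feasible pair is as powerful as $\mathcal R^*$.

*Step 1: the cutoff.* The function $F_0-qG_0$ is right-continuous, with limits $0$ at $-\infty$ and $1-q$ at $+\infty$. Hence
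$$
t=\sup\{u:F_0(u)-qG_0(u)<\delta\xi/2\}
$$
is finite, and $F_0-qG_0\ge\delta\xi/2$ on $[t,\infty)$. Pick $u<t$ with $F_0(u)-qG_0(u)<\delta\xi/2$ and $G_0(u)\ge G_0(t-)-\xi$.

If $G_0(u)\ge\xi$, then $F_0(u)\le(q+\delta)G_0(u)-\delta\xi/2$. With probability tending to one, we then have $\{1+n\hat F_0(u)\}/(n+1)\le(q+\delta)\hat G_0(u)$, which implies $\mathcal R_0(q+\delta)\supseteq\{j:S_j\le u\}$. If $G_0(u)<\xi$, then $G_0(t-)<2\xi$.

Put $\mathcal T=\{j:S_j<t\}$ and $\mathcal R'=\mathcal R^*\cup\mathcal T$. In either case, $|\mathcal R'\setminus\mathcal R^*|\le3\xi m$ on $E$, outside an event of vanishing probability.

*Step 2: conditional null probabilities.* Let $\pi_j=\mathbb P(Y_{n+j}\le c_j\mid X_{n+j})$. Let $\bar\pi_j$ be the same probability given only the cell of $X_{n+j}$. Given the observed data and the independent randomness, the null indicators are independent with means $\pi_j$. Therefore
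$$
\mathrm{FP}(\mathcal R')=\sum_{j\in\mathcal R'}\pi_j+o_P(m).
$$
For each $c$, martingale convergence gives $\mathbb E|\mathbb P(Y\le c\mid X)-\mathbb P(Y\le c\mid\text{cell})|\to0$. This convergence is uniform in $c$, because the indicators $\mathbb 1\{Y\le c\}$ form a totally bounded set in $L^1$ and conditional expectations are $L^1$ contractions. Thus $\sum_j|\pi_j-\bar\pi_j|=o_P(m)$.

*Step 3: the rule.* In each cell, replace the units of $\mathcal R'\setminus\mathcal T$ by the same number of lowest-numbered units of that cell outside $\mathcal T$. The resulting set is $\mathcal R_{k,t}$ for some random $k$, and it has size $|\mathcal R'|$. Within a cell, $\bar\pi_j$ is nondecreasing in $j$. So the replacement does not increase the sum of the $\bar\pi_j$.

Hoeffding's inequality and a union bound show that, uniformly over all rules,
$$
m^{-1}\sum_{j\in\mathcal R_{k,t}}\pi_j=F_k(t)+o_P(1),\qquad \hat G_k(t)=G_k(t)+o_P(1).
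$$
Together with Step 2, this gives for our random rule
$$
G_k(t)=|\mathcal R'|/m+o_P(1),\qquad F_k(t)\le\mathrm{FP}(\mathcal R')/m+o_P(1).
$$

*Step 4: conclusion.* On $E$ we have $|\mathcal R^*|\ge\gamma m$ and $\mathrm{FP}(\mathcal R^*)\le(q-\delta)|\mathcal R^*|$. Hence
$$
qG_k(t)-F_k(t)\ge\delta\gamma-3\xi-o_P(1)=\delta\gamma/2-o_P(1),
$$
$$
G_k(t)-F_k(t)\ge\mathrm{TP}(\mathcal R^*)/m-o_P(1).
$$
Since $\eta\to0$, the pair $(k,t)$ is $14\eta$-feasible on $E$, outside an event of vanishing probability. Theorem 1(iii) holds for all feasible pairs at once, so $\mathrm{TP}(\mathcal R)\ge\mathrm{TP}(\mathcal R^*)-o_P(m)$ on $E$. By the definition of $E$, this forces $\mathbb P(E)\to0$. ∎

### A.5 Proof of Theorem 5

We first bound the unused level from above, in the notation of Appendix A.1. Here a null unit has $S_j=V_{n+j}$, so $r_j=\rho_j(V_{n+j})$.

Suppose $j$ is null and $r_j\le a\kappa_j$. Units with $S_\ell<S_j$ have $r_\ell\le r_j\le a\kappa_j$. All other units $\ell\ne j$ have $r_\ell=r^{(j)}_\ell$. So at least $\kappa_j$ coordinates of $r$ are at most $a\kappa_j$. It follows that $|\mathcal R_0|=\kappa_j$ and that $j$ is selected.

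Let $\nu_j$ be the number of zeros among $Y_1,\dots,Y_n,Y_{n+j}$. These points almost surely have ranks $\rho_j=1,\dots,\nu_j$. Hence (6) is an equality when $\nu_j\ge q(n+1)$, and
$$
q-\mathrm{FDR}(\mathcal R_0)\le\mathbb P\big(\nu_1<q(n+1)\big)+\sum_j\mathbb E\left[\frac{\langle a\kappa_j\rangle}{(n+1)\kappa_j}\right].\tag{8}
$$

Write $\pi(x)=\mathbb P(Y=0\mid X=x)$. Given the observed data and any randomization, the expected FDP of a selection is the average of $\pi(X_{n+j})$ over its units. An empty average is zero.

**Part (i).** Let $Q_\epsilon$ be the law with $\pi(x)=1-\epsilon(1-x)$, for $0<\epsilon\le1/2$. Since $a$ is an integer, so is $q(n+1)$, and the sum in (8) vanishes. The event $\nu_1<q(n+1)$ requires at least $d=n+2-q(n+1)$ positive outcomes. Thus $q-\mathrm{FDR}(\mathcal R_0)=O(\epsilon^d)$ as $\epsilon\to0$.

Suppose a valid enlargement differs from $\mathcal R_0$ with positive probability under some law. Every law in our class is absolutely continuous with respect to $Q_{1/2}$. So for some $i$, the event $E$ that $\mathcal R\ne\mathcal R_0$ and exactly $i$ calibration outcomes are positive has positive probability under $Q_{1/2}$.

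If fewer than $q(n+1)$ calibration outcomes are zero, then every $p_j\le q$, so $\mathcal R_0=[m]$ cannot be enlarged. Hence $i\le n-q(n+1)=d-2$.

Let $H$ be the average of $X_{n+j}$ over $\mathcal R$ minus its average over $\mathcal R_0$. The set $\mathcal R_0$ consists of the units with the smallest covariates. So $H\ge0$ always, and $H>0$ almost surely on $E$. Under $Q_\epsilon$, the conditional expectation of $\mathrm{FDP}(\mathcal R)-\mathrm{FDP}(\mathcal R_0)$ is at least $\epsilon H$.

On $E$, the likelihood ratio of the observed data under $Q_\epsilon$ to that under $Q_{1/2}$ is at least $(2\epsilon)^i$. Therefore, under $Q_\epsilon$,
$$
\mathrm{FDR}(\mathcal R)-\mathrm{FDR}(\mathcal R_0)\ge\epsilon(2\epsilon)^i\,\mathbb E_{Q_{1/2}}[H\mathbb 1_E].
$$
Since $i+1<d$, this exceeds $q-\mathrm{FDR}(\mathcal R_0)$ for small $\epsilon$. That contradicts validity.

**Part (ii).** Let $\theta=(1-q)/4$, $\zeta=\sqrt{\log N/N}$ and $\epsilon=C\zeta$. We choose the constant $C$ first and then a constant $\gamma\in(0,1/4]$, both depending only on $q$. All statements below are for large $N$.

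Under both laws $Q_N$ and $P_N$, let $\pi=0$ on $[0,\theta]$ and $\pi=1$ on $(\theta,1-\gamma]$. On $A=(1-\gamma,1]$, let $\pi=q+2\epsilon$ under $Q_N$ and $\pi=q-\epsilon$ under $P_N$. Under either law,
$$
F_0(u)-qG_0(u)=(1-q)(u-\tfrac14)\ \text{ on }[\theta,1-\gamma],\qquad F_0(u)-qG_0(u)\ge\tfrac{1-q}4\ \text{ for }u\ge1-\gamma.\tag{9}
$$
Take the rule $A_{1,j}=A\times\mathbb R$ and the cutoff $t_N=1/4+\gamma\epsilon/\{2(1-q)\}$. Under $P_N$,
$$
G_1(t_N)=t_N+\gamma,\qquad F_1(t_N)=t_N-\theta+\gamma(q-\epsilon).
$$
So the pair is $(\gamma\epsilon/2)$-feasible, and $G_1(t_N)-F_1(t_N)\ge\theta+\gamma(1-q)$.

*The behavior of `cfBH`.* By Massart (1990), the empirical distribution function of $N$ i.i.d. points is uniformly within $\zeta$ of its mean, except with probability $2e^{-2N\zeta^2}=2/N^2$. Let $\Gamma$ be the event that this holds for both $\hat F_0$ and $\hat G_0$.

On $\Gamma$, the function $\{1+N\hat F_0\}/(N+1)-q\hat G_0$ is within $3\zeta$ of $F_0-qG_0$. With $w=4\zeta/(1-q)$, (9) gives
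$$
\{j:X_{n+j}\le\tfrac14-w\}\subseteq\mathcal R_0\subseteq\{j:X_{n+j}<\tfrac14+w\}.
$$
In particular, $\mathrm{TP}(\mathcal R_0)/N\to\theta$ in probability under both laws, and $|\mathcal R_0|\ge N/5$ on $\Gamma$. Also, on $\Gamma$ the average of $\pi$ over $\mathcal R_0$ is at most
$$
1-\frac{\theta-\zeta}{1/4+w+\zeta}\le q+C\zeta=q+\epsilon.
$$
We choose $C$ so that this inequality holds.

*Enlargements are rare under $Q_N$.* By (9), the null probability exceeds $q$ by a constant, so the first term of (8) is exponentially small. Since $\kappa_j\ge1\vee|\mathcal R_0|$, the second term is at most $5/N+4/N^2$. Hence $q-\mathrm{FDR}(\mathcal R_0)=O(1/N)$.

Fix $\xi\in(0,1)$, and let $E=\{|\mathcal R\setminus\mathcal R_0|\ge\xi N\}$. On $\Gamma$, every unit outside $\mathcal R_0$ has $\pi\ge q+2\epsilon$. So enlarging $\mathcal R_0$ to $\mathcal R$ raises the average of $\pi$ by at least $\epsilon|\mathcal R\setminus\mathcal R_0|/N$. It follows that
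$$
\mathrm{FDR}(\mathcal R)-\mathrm{FDR}(\mathcal R_0)\ge\epsilon\xi\,Q_N(E)-2Q_N(\Gamma^c).
$$
Validity then forces $Q_N(E)=O(N^{-1/2})$.

*Change of measure.* The two laws of the observed data differ only through the calibration outcomes on $A$. Under $Q_N$, their likelihood ratio has second moment
$$
\Big\{1+\frac{9\gamma\epsilon^2}{(q+2\epsilon)(1-q-2\epsilon)}\Big\}^N\le N^{18\gamma C^2/\{q(1-q)\}}.
$$
Choose $\gamma$ so that the exponent is at most $1/4$. The Cauchy–Schwarz inequality gives $P_N(E)^2\le N^{1/4}Q_N(E)\to0$.

Since $\xi$ was arbitrary, $\mathrm{TP}(\mathcal R)/N\to\theta$ in probability under $P_N$. The claim follows with $c=\gamma C/2$ and $c'=\gamma(1-q)/2$. ∎
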